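# Resource Pooling under a Total Connection Budget: An Iterated-Logarithm Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster of $m$ caches, each with unit output, serves $\rho m$ random requests, $\rho<1$, for $n=cm$ files whose popularity is Zipf with parameter $\beta<1$. Reddy, Moharir and Karamchandani showed that if every cache stores $k\ge c$ units and serves at most $a$ requests, the optimal uncoded server rate decays roughly exponentially in $ak$. We determine how much better the same resources can do when only the total number $am$ of connections is limited.

For fixed non-integer $k/c>1$ with integer part $d$, the least $a$ that makes the uncoded server rate vanish is asymptotic to an explicit constant times $\ln^{(d)}n$, the $d$-fold iterated logarithm. Coding within files gains a further factor of order $\ln^{(d+1)}n$, and we find this constant too. Integer $k/c$ is covered if $o(1)$ extra memory per cache is allowed. For fixed $a>\rho$, the least memory is $c\log^*n+O(1)$, against $\Omega(\ln n/\ln\ln n)$ in the original model. The same orders hold with a fixed limit at each cache, provided that both the memories and the limits may differ across caches. Our lower bounds concern policies that do not code across files.

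## I. Introduction

Video on Demand services place caches near their users to reduce the traffic from a central server. A cache has limited memory and limited output, so a random burst of requests can overload it even when the cluster has capacity to spare. One remedy is *resource pooling*, in which several caches each deliver a part of the requested file. Every connection between a cache and a user has a coordination cost, and one would like to know how few connections suffice.

Reddy, Moharir and Karamchandani [1] study this question for caches that each store $k$ units and open at most $a$ connections. For Zipf parameter $\beta<1$, and enough memory to hold the catalog of $n$ files, they place the optimal uncoded server rate between
$$\Omega\big(ne^{-c_2ak\ln(ak)}\big)\qquad\text{and}\qquad O\big(nke^{-c_1ak}\big).$$
Memory and pooling thus act through their product, which must be nearly logarithmic in $n$ for the rate to vanish. They leave heterogeneous service capabilities and coded placement for future study.

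We keep the total memory, the total number of connections and the unit output of every cache as in [1]. We drop only the requirement that these totals be divided equally. The trade-off then changes completely: each additional copy of the catalog replaces the required amount of pooling by its logarithm. We construct policies with this behavior and prove that no policy that treats files separately does better. In particular, about $\log^*n$ copies are necessary and sufficient with one connection per cache on average, which is the budget of a system with no pooling at all.

## II. Related Work

The closest work is [1], whose storage and request models we use. Its placement policy for $\beta<1$ extends that of Leconte, Lelarge and Massoulié [2], where logarithmic memory gives full efficiency without pooling. The model with a broadcasting server appears in [3]. Unequal cache sizes are studied in [4], without pooling, and are found to hurt when popularity is nearly flat. Our results show that unequal sizes help greatly when they are combined with unequal connection limits.

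The cost of spreading a file over many servers is a familiar concern in storage systems. It is weighed against replication in [5]. EC-Cache [6] balances load by erasure coding each file, and SP-Cache [7] chooses the number of parts of a file according to its popularity. In our policies the same file is stored at several very different widths.

Passing overflow from one level to the next is an old idea in hashing [8]. Nested bins whose sizes are iterated logarithms appear in the $k$-kick trees of Bender et al. [9], who prove a tight iterated-logarithm trade-off between probe complexity and the number of relocations per update. Our backup layers borrow that geometry. The problem in [9] is dynamic and involves no replication, and our lower bound uses a different argument. It starts from the observation in [1] that an unusually large number of requests for one file can exhaust its copies, and applies this observation at many scales. We know of no earlier bounds for the two systems defined below.

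Section III gives the model, and Sections IV and V collect notation and standard estimates. Section VI states the results, Section VII concludes, and Section VIII contains the proofs.

## III. Setting

There are $m$ caches, a central server, and $n=cm$ independent, arbitrarily divisible files of unit size. The constants $c>0$, $\rho\in(0,1)$ and $\beta\in[0,1)$ are fixed, and $n\to\infty$.

### A. Storage Model

Before the requests arrive, Cache $j$ stores a fixed *piece* of File $i$, of size $s_{ij}\in[0,1]$. In an *uncoded* policy the piece is a subset of the file. In a *file-wise coded* policy it may be any function of that file alone, such as a symbol of an MDS code. Uncoded policies are a special case of file-wise coded ones.

### B. Request Model

A batch consists of $r=\rho m$ independent requests. Each asks for File $i$ with probability $p_i\propto i^{-\beta}$. Let $N_i$ be the number of requests for File $i$, and let $\lambda_i=rp_i$.

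### C. Service Model

Delivery may depend on the whole batch and may be randomized. Cache $j$ sends to a request $u$ for File $i$ an amount $\Delta_{uj}$ of information computed from its piece of that file. The server broadcasts $R_i\le1$ units computed from File $i$. In an uncoded policy, all these transmissions are subsets of the file. Every cache has unit output and every user must recover its file, so
$$\Delta_{uj}\le s_{ij},\qquad \sum_u\Delta_{uj}\le1,\qquad R_i+\sum_j\Delta_{uj}\ge1. \tag{1}$$

A *connection* is a pair $(u,j)$ with $\Delta_{uj}>0$. Let $C$ be the number of connections. We compare three systems with the same total resources.

- **System U (uniform).** Each cache has memory $k$ and at most $a$ connections. This is the system of [1].
- **System S (shared).** Each cache has memory $k$, and $C\le am$ in every batch.
- **System H (heterogeneous).** The designer fixes memories $k_j\ge 0$ and integer limits $a_j\ge0$ with $\sum_jk_j\le km$ and $\sum_ja_j\le am$. Cache $j$ has at most $a_j$ connections in every batch.

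### D. Goal

The server rate is $R=\sum_iR_i$. We seek the least resources for which $\mathbb E[R]\le\varepsilon n$. Throughout, the target $\varepsilon=\varepsilon_n$ satisfies
$$\varepsilon\to0,\qquad \ln(1/\varepsilon)\le n^{o(1)}. \tag{2}$$
For example, $\varepsilon=1/(n\ln n)$ gives a vanishing server rate.

### E. Contributions

*Fixed memory.* Theorems 1 and 2 determine the least $a$ in System S, including the leading constant, for uncoded and for file-wise coded policies. For System H they determine it within a constant factor. When $k/c$ is an integer, the upper bounds use $o(1)$ extra memory per cache.

*Fixed pooling.* For $a>\rho$, Theorem 3 determines the least $k$ in Systems S and H within an additive constant. Proposition 1 shows that System H loses these gains if either resource is divided equally.

## IV. Notations

| Symbol | Meaning |
|---|---|
| $\ln^{(\ell)}$ | the natural logarithm applied $\ell$ times |
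| $\log^*x$ | the least $\ell\ge0$ with $\ln^{(\ell)}x\le1$ |
| $L_\ell$ | $\ln^{(\ell)}(1/\varepsilon)$, with $L_0=1/\varepsilon$ |
| $d,\ f$ | the integer and fractional parts of $k/c$ |
| $\sigma$ | $\rho(1-f^{1-\beta})$ |
| $I(x)$ | $x-1-\ln x$ |
| $g(x)$ | $x/I(x)$ for $0<x<1$, with $g(0)=0$ |
| $\lambda_*$ | $\rho(1-\beta)/c$ |
| $\pi(t)$ | $\min_i\mathbb P(N_i\ge t)$ |

The quantity $\sigma$ is the limiting load per cache generated by the $(1-f)n$ least popular files. Implied constants may depend on the fixed parameters.

## V. Preliminaries

**Lemma 1.** For large $n$, the following hold.

(a) $\lambda_*\le\lambda_i\le r/i$, and $\sum_{i\le xn}\lambda_i=(\rho x^{1-\beta}+o(1))m$ for fixed $x\in[0,1]$.

(b) $\pi(t)\ge e^{-2\lambda_*}(\lambda_*/t)^t$ for integers $1\le t\le r$.

(c) If $N$ is Poisson with mean at most $\mu<x$, then $\mathbb P(N\ge x)\le e^{-xI(\mu/x)}$.

(d) The function $g$ is increasing and convex on $[0,1)$.

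*Proof.* Part (a) follows from the monotonicity of $p_i$ and a comparison of sums with integrals. For (b), $N_i$ stochastically dominates $\mathrm{Bin}(r,\lambda_*/r)$, and $\binom rt\ge(r/t)^t$. Part (c) is the Chernoff bound.

For (d), we have $g'(e^{-s})=s/J(s)^2>0$, where $J(s)=s-1+e^{-s}$. Both $J(s)$ and $J(s)/s$ increase for $s>0$, so $g'$ is increasing. ∎

## VI. Main Results and Discussion

### A. Fixed Memory

The lower bound constrains only the total memory and the expected number of connections. It therefore applies to all three systems.

**Theorem 1 [Lower bound].** Fix $k\ge c$ and let $\varepsilon$ satisfy (2). Suppose that a policy uses total memory at most $km$ and has $\mathbb E[C]\le am$ and $\mathbb E[R]\le\varepsilon n$.

(a) If the policy is uncoded, then $\displaystyle a\ge(1-o(1))\frac{\sigma}{I(\sigma)}L_d$.

(b) If the policy is file-wise coded, then $\displaystyle a\ge(1-o(1))\,\sigma\frac{L_d}{L_{d+1}}$.

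We match these bounds with a policy called *Layered Striping + Overflow Routing* (LS+OR). To *stripe* a file with width $A$ is to cut it into $A$ equal pieces and store them on $A$ caches.

**Layered Striping.** The first layer stores the catalog in narrow stripes. Each backup layer stores one more copy, in stripes that are roughly exponentially wider than those of the layer before. The fractional copy gives the $fn$ most popular files one extra layer.

**Overflow Routing.** A request is offered to the layers in order, and each layer admits a limited number of requests from each group of files. The server handles whatever remains.

A layer of width $A$ passes on an exponentially small fraction of the requests. The next layer can therefore afford exponentially more connections for each request that it serves.

**Theorem 2 [Upper bound].** Fix $k\ge c$ and let $\varepsilon$ satisfy (2). With memory parameter $k+o(1)$, LS+OR achieves $\mathbb E[R]\le\varepsilon n$ in System S with

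(a) $\displaystyle a=(1+o(1))\frac{\sigma}{I(\sigma)}L_d$, using no coding;

(b) $\displaystyle a=(1+o(1))\,\sigma\frac{L_d}{L_{d+1}}$, using file-wise MDS coding.

The same holds in System H with these values of $a$ divided by $\sigma$. If $k/c$ is not an integer, memory parameter $k$ suffices in every case.

**Corollary 1.** Fix a non-integer $k/c>1$, and let $R^*$ be the infimum of $\mathbb E[R]$ over uncoded policies in System S.

1. For fixed $\zeta>0$, we have $R^*\to0$ if $a\ge(1+\zeta)g(\sigma)\ln^{(d)}n$, and $R^*\to\infty$ if $a\le(1-\zeta)g(\sigma)\ln^{(d)}n$.
2. If $a\to\infty$ and $a=o(\ln^{(d)}n)$, then $\ln^{(d)}(n/R^*)\sim a/g(\sigma)$.

The gain from pooling is thus a tower of exponentials. Its height is the number of complete copies of the catalog that fit in the cluster.

### B. Fixed Pooling

**Theorem 3.** Fix $a>\rho$ and let $\varepsilon$ satisfy (2). In each of Systems S and H, the infimum of the values of $k$ for which $\mathbb E[R]\le\varepsilon n$ is achievable is
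$$c\log^*(1/\varepsilon)+O(1).$$
The upper bound uses an uncoded policy. The lower bound holds for every file-wise coded policy with total memory at most $km$ and $\mathbb E[C]\le am$.

Taking $\varepsilon=1/n$ and $\varepsilon=1/(n\ln n)$ shows that the memory needed for a vanishing rate is $c\log^*n+O(1)$. Since $a$ may be close to $\rho$, the average number of caches contacted per request can be kept below any fixed number greater than one.

### C. Both Resources Must Be Uneven in System H

The next bound is essentially the argument of [1], and we include it for comparison.

**Proposition 1.** Consider System H with all $k_j$ equal or all $a_j$ equal, which includes System U. Every file-wise coded policy has
$$\mathbb E[R]\ge\frac n2\,\pi\big(\lceil2ak/c\rceil\big).$$
In particular, $\mathbb E[R]=O(1)$ requires $ak=\Omega(\ln n/\ln\ln n)$.

## VII. Conclusions and Future Work

The product law of [1] comes from giving every cache the same share of the resources. With a total connection budget, or with a few large and highly connected caches, memory controls the height of a tower and pooling controls its top exponent. Coding within files does not change the height.

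These results are asymptotic, and we make no claim about practical system sizes. A few requests in our policies contact $(\ln(1/\varepsilon))^{O(1)}$ caches. We have not determined the leading constant in System H, or the exact behavior at integer $k/c$ with no extra memory. Coding across files and the range $\beta\ge1$ are outside our results.

## VIII. Proofs

### A. Proof of Theorem 1

Let
$$D(x)=\frac1n\sum_{(i,j):\,s_{ij}\ge1/x}s_{ij}\le\frac kc$$
be the memory per file held in pieces of size at least $1/x$. The first two lemmas hold for any $k$ and any file-wise coded policy with $\mathbb E[C]\le am$ and $\mathbb E[R]\le\varepsilon n$. They show that each exponentially long range of piece sizes holds almost a full copy of the catalog.

**Lemma 2.** For every integer $1\le t\le r$ and every $y>0$,
$$\frac1n\sum_{(i,j):\,s_{ij}\ge1/y}\min\{s_{ij},1/t\}\ \ge\ 1-\frac{\varepsilon+a/(cy)}{\pi(t)}.$$

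*Proof.* Let $b_i=\sum_{j:s_{ij}\ge1/y}\min\{s_{ij},1/t\}$, and let $C_i$ count the connections for File $i$. Suppose that $N_i\ge t$, and average the last inequality of (1) over the requests for File $i$. A cache with $s_{ij}\ge1/y$ contributes at most $\min\{s_{ij},1/N_i\}$. The other caches together contribute at most $C_i/y$. Hence, in every batch,
$$(1-b_i)^+\,\mathbf 1\{N_i\ge t\}\le R_i+C_i/y.$$
Take expectations and sum over $i$. ∎

**Lemma 3.** Let $\varphi(x)=\exp(x(\ln x)^3)$. There is a constant $x_0=x_0(c,\rho,\beta)$ such that, for large $n$, if $x\ge\max\{x_0,a\}$ and $\varphi(x)\le1/\varepsilon$, then
$$D(\varphi(x))\ge\Big(1-\frac1{\ln x}\Big)\big(D(x)+1\big).$$

*Proof.* Apply Lemma 2 with $y=\varphi(x)$ and $t=\lceil x\ln x\rceil\le\ln(1/\varepsilon)\le r$. If $s\ge1/x$, then $\min\{s,1/t\}\le s/\ln x$. The left side in Lemma 2 is therefore at most $D(y)-D(x)+D(x)/\ln x$.

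By Lemma 1(b), $1/\pi(t)\le\exp(O(x(\ln x)^2))$. The error term in Lemma 2 is at most $(1+x/c)/(y\pi(t))$, which is below $1/\ln x$ when $x_0$ is large. ∎

*Proof of Theorem 1.* Write $L=L_d$. We may assume $a\le L^{3/2}$. Fix $\gamma>0$ so small that $f+3\gamma<1$ and
$$\sigma_\gamma:=\rho\big(1-(f+3\gamma)^{1-\beta}\big)>2\gamma.$$
Put $X=e^{(1-\gamma)L}$. Call a piece *thick* if its size is at least $1/X$, and *thin* otherwise. We first establish three facts used in both parts.

Let $x_1=X$ and $x_{\ell+1}=\varphi(x_\ell)$. By induction, $x_\ell\le L_{d-\ell}^{1-\gamma}$ for $1\le\ell\le d$ and large $n$. In particular, $x_d\le1/\varepsilon$. Applying Lemma 3 a total of $d-1$ times gives $d+f\ge D(x_d)\ge D(X)+d-1-o(1)$. Hence
$$D(X)\le1+f+o(1). \tag{3}$$

Call File $i$ *ordinary* if $i>\gamma n$. Such a file has $\lambda_i\le\rho/(c\gamma)$, so $\mathbb E[N_i\mathbf 1\{N_i>L\}]\le e^{-\omega(L)}$. Let $Z$ be the total data sent from thin pieces plus $\sum_{i>\gamma n}N_iR_i$. Since $R_i\le 1$ and $\varepsilon\le e^{-L}$,
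$$\mathbb E[Z]\le\frac{am}X+L\varepsilon n+ne^{-\omega(L)}=O(mL^2/X). \tag{4}$$

Finally, the rates $\lambda_i$ are nonincreasing. For any numbers $\xi_i\in[0,1]$, Lemma 1(a) therefore gives
$$\sum_i(1-\xi_i)\le(f+3\gamma)n\quad\Longrightarrow\quad\sum_i\lambda_i\xi_i\ge(\sigma_\gamma-o(1))m. \tag{5}$$

**Part (a).** For each request for an ordinary file, consider the part of the file that it does not receive from thick pieces. The sizes of these parts sum to at most $Z$.

*Step 1: Much of the demand has only one thick copy.* For ordinary $i$, let $z_i$ be the size of the part of File $i$ that lies in no thick piece. Let $e_{ij}$ be the size of the part that lies in a thick piece at Cache $j$ and in no other thick piece. Set $e_{ij}=0$ for the other files, and put $\xi_i=\sum_je_{ij}$.

We have $\lambda_*\sum_{i>\gamma n}z_i\le\mathbb E[Z]=o(n)$. The thick pieces of an ordinary file occupy at least $\xi_i+2(1-\xi_i-z_i)$ units. By (3),
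$$\sum_{i>\gamma n}(1-\xi_i)\le(f+\gamma+o(1))n.$$
The other files add at most $\gamma n$ to this sum, so (5) applies.

*Step 2: Connections and load at each cache.* Define $O_j=\{i:e_{ij}\ge L^{-2}\}$ and
$$V_j=\sum_{i\in O_j}N_i,\qquad Y_j=\sum_{i\in O_j}N_ie_{ij},\qquad\alpha_j=\mathbb E[V_j],\qquad\mu_j=\mathbb E[Y_j].$$
A request for File $i$ that is not connected to Cache $j$ cannot obtain the part counted by $e_{ij}$ from any thick piece. These parts are disjoint for different $j$. Using also the unit output of each cache, we obtain
$$\sum_jV_j\le C+L^2Z,\qquad\sum_j\sum_{i\notin O_j}N_ie_{ij}\le L^{-2}C+Z,\qquad\sum_j(Y_j-1)^+\le Z. \tag{6}$$
The first two inequalities, together with (4) and (5), give
$$\sum_j\alpha_j\le(a+o(1))m,\qquad\sum_j\mu_j\ge(\sigma_\gamma-o(1))m. \tag{7}$$

Call Cache $j$ *good* if $\mu_j\ge\gamma$ and $\mathbb E(Y_j-1)^+\le e^{-(1-2\gamma)L}$. By (4) and (6), only $o(m)$ caches violate the second condition. Their $\mu_j$ sum to $o(m)$, because $\mu_j\le1+\mathbb E(Y_j-1)^+$. Hence, for large $n$,
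$$\sum_{j\text{ good}}\mu_j\ge(\sigma_\gamma-2\gamma)m. \tag{8}$$

*Step 3: A good cache needs many connections.* Fix a good $j$. Put $w=\alpha_j/\mu_j\in[1,L^2]$, $t=\lceil w\rceil+1$ and $\mu=\min\{\mu_j,1\}$. The variable $V_j$ is $\mathrm{Bin}(r,\alpha_j/r)$, and $\mathbb E[Y_j\mid V_j]=V_j/w$. By Jensen's inequality and stochastic domination,
$$\mathbb E(Y_j-1)^+\ge\mathbb E(V_j/w-1)^+\ge\frac1w\,\mathbb P\big(\mathrm{Bin}(r,\mu w/r)=t\big).$$
Since $t=n^{o(1)}$, the last probability is $(1+o(1))e^{-\mu w}(\mu w)^t/t!$, uniformly in $j$. Stirling's formula, with $1\le t-w\le2$ and $\mu\ge\gamma$, now gives
$$\mathbb E(Y_j-1)^+\ge\Omega(L^{-3})\,e^{-wI(\mu)}.$$
Thus $wI(\mu)\ge(1-3\gamma)L$ for large $n$. As $I(1)=0$, this forces $\mu_j<1$, and so
$$\alpha_j=\mu_jw\ge(1-3\gamma)L\,g(\mu_j).$$

Sum over the good caches. Apply Lemma 1(d), assigning load zero to the other caches. With (7) and (8), this yields
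$$a+o(1)\ge(1-3\gamma)L\,g(\sigma_\gamma-2\gamma).$$
Letting $\gamma\downarrow0$ proves (a).

**Part (b).** Let $T=\lfloor(1-2\gamma)L/\ln L\rfloor$. Then $1/\pi(T)\le e^{(1-2\gamma+o(1))L}$, so the error term in Lemma 2 with $t=T$ and $y=X$ is $o(1)$.

Put $v_i=\sum_j(s_{ij}-1/T)^+$. Only thick pieces contribute to $v_i$. Subtracting the bound of Lemma 2 from (3) gives $\sum_iv_i\le(f+o(1))n$.

If a request $u$ for File $i$ has $C_u$ connections, then (1) gives $1\le R_i+C_u/T+v_i$. Set $\xi_i=(1-v_i)^+$ for ordinary files and $\xi_i=0$ otherwise. These numbers satisfy the hypothesis of (5). Summing over the requests for ordinary files,
$$am\ge T\Big(\sum_i\lambda_i\xi_i-\mathbb E[Z]\Big)\ge T(\sigma_\gamma-o(1))m.$$
Letting $\gamma\downarrow0$ proves (b). ∎

### B. Proof of Theorem 2

Our policies attach an independent random label to each request. In the *Poisson model*, the batch size is Poisson with mean $r$. The numbers of requests carrying disjoint sets of labels are then independent Poisson variables.

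A *$(\theta,\delta)$-layer* is an ordered family of $G$ nodes with the following properties.

- Node $v$ has a fixed list $F_v$ of files. It leaves $W_v$ requests unserved, all for files in $F_v$.
- No $W_v$ decreases when a labelled request is added to the batch.
- In the Poisson model, the $W_v$ are independent and $\mathbb E[e^{\theta W_v}]\le1+\delta$.

The *size* of the layer is $P=\sum_v|F_v|$. For large $n$, the Poisson batch has at least $r$ requests with probability at least $1/3$. Monotonicity and $\theta W\le e^{\theta W}-1$ therefore give, in the original model,
$$\mathbb E\Big[\sum_vW_v\Big]\le3G\delta/\theta. \tag{9}$$

A *backup step* has integer parameters $1\le Q\le A$. It groups consecutive nodes under $G'=\lceil G/(QA)\rceil$ parents, with at most $QA$ children each. The list of a parent is the union of its children's lists. A parent serves up to $Q$ of the requests left by its children, and so leaves $(\sum_vW_v-Q)^+$ unserved. Let $P'\le P$ be the total size of the new lists, and put $K=G+QA\ge G'QA$.

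**Lemma 4.** If $A\delta\le\theta/2$, the parents form a $(\theta,e^{-\theta Q/2})$-layer. The step can be implemented in either of two ways.

**(S)** If $K\le m/4$, it can use the existing caches, with at most $K$ connections in total. Each cache contributes output at most $Q/A$ and memory at most $(P'/m)(1+4K/m)+1/A$.

**(H)** It can use at most $K$ dedicated caches, whose connection limits sum to at most $K$ and whose memories sum to $P'$.

*Proof.* Monotonicity and independence pass to the parents. For each parent,
$$\mathbb E\,e^{\theta(\sum_vW_v-Q)^+}\le1+e^{-\theta Q}(1+\delta)^{QA}\le1+e^{-\theta Q/2}.$$

For (S), form $\lfloor m/A\rfloor$ disjoint groups of $A$ caches, and put $h=\lceil P'/(\lfloor m/A\rfloor-G')\rceil$. Give a parent with list $F$ its own $\lceil|F|/h\rceil$ groups. This uses at most $P'/h+G'\le\lfloor m/A\rfloor$ groups. Stripe each file of $F$ over one of these groups, with at most $h$ files per group.

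Each group serves at most $Q$ requests, so each cache sends at most $Q/A$ units. There are at most $G'QA\le K$ connections. The memory per cache is at most
$$\frac hA\le\frac{P'}{m-2K}+\frac1A\le\frac{P'}m\Big(1+\frac{4K}m\Big)+\frac1A.$$

For (H), give each parent $Q$ caches with limit $Q$, and stripe its whole list over them. The limits sum to $G'Q^2\le K$. ∎

From here to the end of this subsection, write $L=L_d$.

**Lemma 5.** Fix $\eta\in(0,1)$ and $0\le\ell\le d$. Suppose that a $(\theta,\delta)$-layer has
$$G=o(m),\qquad P=O(m),\qquad L^{-O(1)}\le\theta\le1,\qquad\delta=o(\theta^2/L_\ell).$$
Then $\ell$ backup steps leave $o(\varepsilon n)$ requests unserved in expectation. In System S they use $o(m)$ connections, and at most $\eta$ output and $\ell P/m+o(1)$ memory per cache. In System H they use $o(m)$ dedicated caches, with total limit $o(m)$ and total memory at most $\ell P$.

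*Proof.* For $\ell=0$, use (9). For $\ell\ge1$, take $Q=\lceil4L_\ell/\theta\rceil$ and $A=\lceil dQ/\eta\rceil$. Then $A\delta=o(\theta)$, and $K=o(m)$ by (2). Lemma 4 gives a layer with parameter
$$\delta'\le L_{\ell-1}^{-2}=o(\theta^2/L_{\ell-1}),$$
since $L_{\ell-1}\ge e^L$. Now repeat with $\ell-1$. In System S, each step costs at most $\eta/d$ output and $P/m+o(1)$ memory per cache. The costs in System H add in the same way. ∎

*Proof of Theorem 2.* Fix $0<\eta\le(1-\rho)/10$.

*Step 1: Clones and blocks.* Give File $i$ a total of $\lceil\eta\lambda_i\rceil$ *clones*, which are stored separately. Label each request with a uniformly random clone of its file. Every clone has mean demand, or *rate*, at most $1/\eta$. The clones outnumber the files by at most $\eta m$.

Clones of files $i\le fn$ form the *head*, and the others form the *tail*. The tail has total rate $(\sigma+o(1))m$, and the head has total rate $(\rho-\sigma+o(1))m$. If $f=0$, omit all references to the head.

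We balance rates as follows. Sort a set of clones of total rate $\Lambda$ by decreasing rate, and cut the list into *rounds* of $b$ clones. Each clone after the first round has rate at most the mean of the preceding round. Hence
$$\text{a set with at most one clone per round has rate at most }\Lambda/b+1/\eta. \tag{10}$$

Form $G=\lfloor(1-\eta)m/B\rfloor$ disjoint *blocks* of $B$ caches. The value of $B$, chosen below, satisfies $\Omega(L)\le B\le O(L^2)$.

*Step 2: The tail.* In each of the two cases we store the tail in pieces of size $1/A$ and define when a block *fails*. Failure will be an increasing event. In the Poisson model, and for large $n$, we will have the following.

1. The tail clones with a piece on any given cache have total rate at most $(\sigma+3\eta)A$.
2. A block that does not fail can serve all its tail requests, each from $A$ caches, with output at most $1-2\eta$ per cache.
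3. A block fails with probability at most $e^{-(1+\eta)L}$.

**Uncoded case.** Put
$$J_\eta=(1-2\eta)\,I\Big(\frac{\sigma+3\eta}{1-2\eta}\Big),\qquad B=A=\Big\lceil\frac{(1+\eta)L}{J_\eta}\Big\rceil.$$
Use rounds of $G$ tail clones. Give each block at most one clone per round, and stripe that clone over the block. A block fails if it receives more than $(1-2\eta)A$ tail requests. Property 1 follows from (10), Property 2 is immediate, and Property 3 follows from Lemma 1(c).

**Coded case.** Put
$$T=\Big\lceil\frac{(1+2\eta)L}{\ln L}\Big\rceil,\qquad A=\Big\lceil\frac T{1-2\eta}\Big\rceil,\qquad A'=\lceil(1+\eta)A\rceil.$$
Choose a prime $q$ between $2(c+1)A'$ and $4(c+1)A'$, and let $B=A'q$. Identify each block with the grid $\{1,\dots,A'\}\times\mathbb F_q$. We use the standard family of lines $\{(x,sx+t):1\le x\le A'\}$, for $s,t\in\mathbb F_q$. Two distinct lines share at most one cache.

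Use rounds of $Gq$ tail clones. There are at most $q$ rounds, so each round can have its own slope. Assign the clones of a round to distinct lines of that slope among the $G$ blocks. Encode each clone with an $(A',A)$ MDS code, and store one piece on each cache of its line. A cache lies on one line of each slope, so (10) gives Property 1.

A cache on the line of a clone is *blocked* for that clone if either of the following holds:

- the other tail clones through the cache have more than $(\sigma+4\eta)A$ requests in total;
- one of those other clones has more than $\eta A$ requests.

A block fails if one of its tail clones has more than $T$ requests or more than $\eta A$ blocked caches.

If the block does not fail, serve each clone from $A$ caches that are not blocked for it. A cache used by a clone with more than $\eta A$ requests is blocked for all other clones, so its output is at most $T/A\le1-2\eta$. Any other cache in use has output at most $\sigma+5\eta\le1-2\eta$. This proves Property 2.

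By Lemma 1(c), a given clone has more than $T$ requests with probability at most $e^{-(1+2\eta+o(1))L}$. Each cache on its line meets $O(A)$ other clones and is blocked with probability $e^{-\Omega(A)}$. These blocking events are independent, because every other line meets this line at most once. More than $\eta A$ of them occur with probability at most $2^{A'}e^{-\Omega(A^2)}=e^{-\omega(L)}$. A union bound over the $O(L^2)$ tail clones of the block proves Property 3.

*Step 3: The head.* Let $w=\lceil\sqrt L\rceil$. In each block form $\lfloor B/w\rfloor$ disjoint groups of $w$ caches. Use rounds of $G\lfloor B/w\rfloor$ head clones. Give each group at most one clone per round, and stripe that clone over the group. By (10), each group has rate at most $(\rho-\sigma+3\eta)w$.

Call a block *calm* if, at each of its caches, the tail clones have at most $(\sigma+4\eta)A$ requests and the head clones have at most $(\rho-\sigma+4\eta)w$ requests. By Lemma 1(c), a block is calm except with probability $e^{-\Omega(\sqrt L)}$.

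A block serves all its tail requests if it does not fail, and none otherwise. It serves all its head requests if it is calm, and none otherwise. The output of a cache is at most $\rho+8\eta\le1-2\eta$ in a calm block. In any other block it is at most $1-2\eta$ by Property 2.

*Step 4: Backup layers.* Treat the unserved tail requests and the unserved head requests as two separate layers, each with the blocks as its nodes. In either layer, $W_v=N\mathbf 1_E$, where $N$ is Poisson with mean at most $B$ and $E$ is an increasing event determined by the block. With $\theta=1/(LB)$, Hölder's inequality gives
$$\mathbb E[e^{\theta W_v}]\le1+\mathbb P(E)^{1-1/L}\big(\mathbb E[e^{N/B}]\big)^{1/L}\le1+e^2\,\mathbb P(E)^{1-1/L}.$$
The tail layer therefore has $\delta=O(e^{-(1+\eta)L})=o(\theta^2/L_{d-1})$. The head layer has $\delta=e^{-\Omega(\sqrt L)}=o(\theta^2/L_d)$.

Apply Lemma 5 with $\ell=d-1$ to the tail and with $\ell=d$ to the head. In System S, the backups use the spare output $2\eta$ of each cache. In System H, their dedicated caches come from the at least $\eta m$ caches outside the blocks. The server sends the files of all remaining requests, at expected rate $o(\varepsilon n)$.

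*Step 5: Resources.* The blocks use memory $c+O(\eta)$ per cache. The size of each layer is at most its number of clones, so the total memory parameter is at most
$$c+(d-1)(1-f)c+dfc+O(\eta)=k+O(\eta).$$

Within a block, each tail connection carries $1/A$ units and each head connection carries $1/w$ units. The limit $a_j=A+w$ therefore suffices for these caches. System H needs only $a=A+w+o(1)$.

In System S, send the entire batch to the server if it contains more than $(\sigma+\eta)m$ tail requests. This adds at most $ne^{-\Omega(m)}=o(\varepsilon n)$ to the expected rate. In every other batch,
$$C\le\big((\sigma+\eta)A+w+o(1)\big)m.$$

We have $w=o(A)$, and $J_\eta\to I(\sigma)$ as $\eta\downarrow0$. Letting $\eta$ tend to zero sufficiently slowly with $n$ proves the claims for memory $k+o(1)$.

Finally, if $f>0$, apply this result to a fixed $k'\in(cd,k)$. Then let $k'\uparrow k$ sufficiently slowly, and use the continuity of $\sigma$ in $k'$. ∎

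*Proof of Corollary 1.* For the first part, apply Theorem 2 with $\varepsilon=1/(n\ln n)$ and Theorem 1 with $\varepsilon=(\ln n)/n$. In both cases $L_d\sim\ln^{(d)}n$.

For the second part, fix $\zeta\in(0,1)$ and define $\varepsilon_\pm$ by $\ln^{(d)}(1/\varepsilon_\pm)=(1\pm\zeta)a/g(\sigma)$. Both targets satisfy (2). The two theorems give $\varepsilon_+n\le R^*\le\varepsilon_-n$ for large $n$. ∎

### C. Proof of Theorem 3

**Lower bound.** Choose a constant $x_1\ge\max\{x_0,a,e^4\}$ such that $2(\ln x)^3\le x$ for all $x\ge x_1$. Put $x_{\ell+1}=\varphi(x_\ell)$, and let $h$ be the largest index with $x_{h+1}\le1/\varepsilon$. Induction using Lemma 3 gives
$$\frac kc\ge D(x_{h+1})\ge h-\sum_{\ell=1}^h\frac{\ell}{\ln x_\ell}\ge h-1,$$
where the last step uses $\ln x_\ell\ge2^{\ell+1}$.

We also have $x_{\ell+1}^2\le\exp(x_\ell^2)$ and $x_{h+2}>1/\varepsilon$. Hence $\log^*(1/\varepsilon)\le h+1+\log^*(x_1^2)$, and so $k\ge c\log^*(1/\varepsilon)-O(1)$.

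**Upper bound.** Choose $\mu$ with $\rho<\mu<\min\{a,1\}$, and an integer $\nu\ge2$ with $(1-1/\nu)\mu>\rho$. Then choose $\theta\in(0,1]$ with
$$(\rho/\mu)(e^\theta-1)<\theta(1-1/\nu).$$
Let $B$ be a sufficiently large constant multiple of $\nu$. Put $B'=(1-1/\nu)B$, and form $G=\lfloor\mu m/B\rfloor$ blocks of $B$ caches.

*The first layer.* Partition $[0,1)$ into intervals of lengths $p_1,\dots,p_n$. Label each request with a uniform point in the interval of its file. Block $v$ receives the labels in $[(v-1)/G,v/G)$, and $F_v$ lists the files whose intervals meet this range. Since $p_i\ge(1-\beta)/n$, we have $|F_v|=O(B)$. Every cache of the block stores all of $F_v$.

Each block serves up to $B'$ of its requests. In the Poisson model, the number $W_v$ left over satisfies
$$\mathbb E[e^{\theta W_v}]\le1+\exp\big((r/G)(e^\theta-1)-\theta B'\big)\le1+e^{-\zeta B}$$
for large $n$, where $\zeta>0$ does not depend on $B$.

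*The backup layers.* Put $A_1=B$ and $A_{\ell+1}=\lceil\exp(A_\ell^{1/3})\rceil$. Stop at the first index $h$ with $A_h\ge\lceil L_1^3\rceil$, and lower $A_h$ to that value. Before this last change, $A_{\ell+1}^{1/4}\ge\exp(A_\ell^{1/4})$ for large $B$. Hence
$$h\le\log^*(1/\varepsilon)+O(1).$$

Perform $h$ backup steps with parameters $A_\ell$ and $Q_\ell=\lceil\sqrt{A_\ell}\rceil$. For large $B$, we have $A_1e^{-\zeta B}\le\theta/2$ and $A_{\ell+1}e^{-\theta Q_\ell/2}\le\theta/2$, so Lemma 4 applies at every step. By (9), for large $n$,
$$\mathbb E[R]\le(3m/\theta)\exp(-\theta L_1^{3/2}/2)\le\varepsilon n.$$

*Memory.* Let $G_\ell$ be the number of nodes after Step $\ell$, with $G_0=G$, and put $K_\ell=G_{\ell-1}+Q_\ell A_\ell$. Since $G_\ell\le2^{-\ell}G+2$, for large $B$ and then large $n$ we have
$$\sum_\ell K_\ell\le2G+n^{o(1)}\le\frac{3m}B,\qquad\sum_\ell\frac{Q_\ell}{A_\ell}=O(B^{-1/2})\le\frac1\nu. \tag{11}$$
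The nodes of each layer correspond to intervals that partition $[0,1)$. The layer after Step $\ell$ therefore has size at most $n+G_\ell$. By Lemma 4 and (11), the total memory parameter is at most $ch+O(1)$ in either system.

*Connections in System H.* Give each cache in a block the limit $a_j=1$, and let it serve one whole request. By (11), both the number of caches used and the sum of all limits are at most $(\mu+3/B)m$. This is at most $\min\{a,1\}m$ for large $B$.

*Connections in System S.* Here the backups share caches with the first layer, and take output at most $1/\nu$ from each. In every block, designate $B'$ *main* caches and $B/\nu$ *helpers*, with $\nu-1$ main caches per helper. Assign each request served by the block to its own main cache.

If that cache carries no backup traffic in the current batch, it sends the whole file. Otherwise it sends a fraction $1-1/\nu$, and its helper sends the rest. Every cache, including every helper, then has total output at most one.

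Each extra connection to a helper can be charged to a distinct backup connection. Thus, in every batch,
$$C\le r+2\sum_\ell K_\ell\le(\rho+6/B)m\le am$$
for large $B$. ∎

### D. Proof of Proposition 1

The caches can deliver at most $H_i=\sum_ja_js_{ij}$ units of File $i$ in total. If the $k_j$ or the $a_j$ are all equal, then
$$\sum_iH_i\le\sum_ja_jk_j\le mak.$$
Let $t=\lceil2ak/c\rceil$. On the event $N_i\ge t$, (1) gives $R_i\ge1-H_i/t$. Therefore
$$\mathbb E[R]\ge\pi(t)\sum_i(1-H_i/t)^+\ge\pi(t)\,n/2.$$
The last assertion follows from Lemma 1(b) if $t\le r$, and is immediate if $t>r$. ∎
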